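\documentclass[a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[textheight=630pt,textwidth=468pt,centering]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\vW}{\overrightarrow{W}}
\newcommand{\vU}{\overrightarrow{U}}
\newcommand{\vV}{\overrightarrow{V}}

\begin{document}

\title[Step sizes that work for every initialization]
{Step sizes for which gradient descent on linear neural networks converges from every initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convergence guarantees for gradient descent on deep linear networks with the square loss require step sizes that are small relative to the initialization. We ask which step sizes, fixed in advance, work for every initialization. For $N\geq 2$ layers we show that a nonincreasing sequence $(\eta_k)$ does so if and only if
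\[
\sum_k \eta_k=\infty \qquad\text{and}\qquad \sum_k (2N-1)^{-k}\log(1/\eta_k)=\infty .
\]
In particular, one explicit sequence gives convergence to a critical point for all depths, widths, data and initializations. When the second series is finite, its value determines the radius of convergence up to constants. We also find the price of such independence: $\eta_0+\dots+\eta_{n-1}$ must be $o(\log\log n)$ along a subsequence, and this threshold is sharp. Even without monotonicity, step sizes that tend to zero and work for almost all initializations fail to give a polynomial rate for almost all initializations.
\end{abstract}

\maketitle

\section{Introduction}

Neural networks are commonly trained by gradient methods with a prescribed schedule of step sizes. For a cost function that is bounded below and has a globally Lipschitz gradient, such a schedule can be written down without knowing anything else about the problem: if $\eta_k\to0$ and $\sum_k\eta_k=\infty$, then the gradients tend to zero from every starting point \cite{BT}. The loss of a network with two or more layers does not belong to this class, because its curvature grows with the weights. Is there nevertheless a schedule that works from every starting point? If so, which schedules do, and how fast can they be?

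We study these questions for deep linear networks with the square loss. Our starting point is the article \cite{NRT} of Nguegnang, Rauhut and Terstiege. Building on \cite{BRTW,DHL}, they proved that gradient descent converges to a critical point if the step sizes are not summable and stay below a bound that depends on the initialization. Because of this dependence, their theorem on almost all initializations is formulated within a bounded set, and they remark that such a restriction is to be expected. The corresponding results for the gradient flow \cite{BRTW} hold on the whole parameter space.

We show that the restriction can be removed, and we determine all nonincreasing schedules for which this is possible. Besides $\sum_k\eta_k=\infty$ there is exactly one further condition. It is the divergence of a series that involves the depth, but neither the widths nor the data. The condition forces the schedule to contain rare, very steep drops. We compute the resulting loss of speed exactly, and we prove that allowing the step sizes to increase, as in warm-up or restarts, does not restore a polynomial rate. The schedules that we find are therefore not meant for practical use. Our results describe what can be achieved without looking at the initialization or the iterates, and they show that any efficient guarantee has to use such information.

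The mechanism behind convergence is simple. Steps that are too long make the weights grow doubly exponentially. If the step size later drops even faster, then the theorem of \cite{NRT} applies from that moment on. The converse statements take more work. The loss is not coercive, so one has to show that large iterates stay away from the unbounded set on which the product of the layers is small. For this we use that the product of the $N$ partial gradients is a function of the end-to-end matrix alone. For schedules that are not monotone there is a further difficulty: a single step of just the right length can send a huge iterate close to the origin. We bound the measure of the set of initializations for which this ever happens.

\medskip

Earlier convergence results for linear networks tie the step size to the initialization, see for instance \cite{ACGH,DHL,NRT} and, for a recent two-layer result, \cite{ZP}. The same is true of the general theorem of Josz \cite{Josz} for definable functions with bounded gradient trajectories, where the admissible step size depends on a bounded set of initial points. For constant step sizes, necessary conditions for convergence are given in \cite{NS}, and the region of convergence in matrix factorization is studied in \cite{LM}. It is well known that explicit schemes with the usual step sizes can blow up when the gradient grows superlinearly \cite{AD,HJK}. Patel and Berahas \cite{PB} analyze diminishing step sizes for locally Lipschitz gradients and construct cost functions on which the iterates diverge. The cost of untuned step sizes for globally Lipschitz gradients is studied in \cite{YLFH}. To our knowledge, no schedule that works for all initializations of a linear network was known, nor any characterization of such schedules.

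Several of our tools have classical models. Our series has the form of Brjuno's series in small divisor problems \cite{Brjuno}, and the same weighted sum of logarithms gives the capacity of Julia sets of sequences of polynomials in one complex variable \cite{BB}. The measure estimate mentioned above is an elementary case of the method of parameter exclusion \cite{BC,Jakobson}. The avoidance of strict saddle points goes back to \cite{Lee,PPW}, see also \cite{MB} for vanishing step sizes. We include a short proof of the version that we need.

\medskip

Section~\ref{sec:main} recalls the setting and the convergence theorem of \cite{NRT} and states our results. Section~\ref{sec:critical} proves the characterization and the estimates for the radius of convergence. Section~\ref{sec:almost} describes the limit for almost all initializations, and Section~\ref{sec:speed} treats the speed of convergence.

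\subsection{Notation}

For a matrix $M$ we write $\|M\|$ for the spectral norm, $\|M\|_F$ for the Frobenius norm and $\sigma_2(M)$ for the second largest singular value, which is $0$ if $M$ has only one row or column. For a tuple $\vW=(W_1,\dots,W_N)$ we put $\|\vW\|=\max_j\|W_j\|$ and $\|\vW\|_F^2=\sum_j\|W_j\|_F^2$. The letter without the arrow denotes the product, $W=W_N\cdots W_1$. The derivative of a map $F$ at $\vW$ in the direction $\vV$ is $DF(\vW)\vV$. Null sets and the words ``almost all'' refer to Lebesgue measure, and $\log$ is the natural logarithm.

\section{Linear Neural Networks and Step Size Schedules}\label{sec:main}

We fix a depth $N\geq2$, widths $d_0,\dots,d_N\geq1$, and data matrices $X\in\RR^{d_0\times m}$ and $Y\in\RR^{d_N\times m}$. As in \cite{NRT}, we assume throughout that $XX^T$ is invertible, but see Remark~\ref{rem:examples}(c). The loss of the network with layers $W_j\in\RR^{d_j\times d_{j-1}}$ is
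\[
L^N(\vW)=L^1(W),\qquad L^1(W)=\tfrac12\|Y-WX\|_F^2 .
\]
Its partial gradients
\begin{equation}\label{eq:gradient}
\nabla_{W_j}L^N(\vW)=W_{j+1}^T\cdots W_N^T\,(WXX^T-YX^T)\,W_1^T\cdots W_{j-1}^T
\end{equation}
are polynomials of degree
\[
p:=2N-1\geq 3 .
\]
Gradient descent with step sizes $\eta_k$ is the iteration
\begin{equation}\label{eq:GD}
\vW(k+1)=F_{\eta_k}\big(\vW(k)\big),\qquad F_\eta(\vW)=\vW-\eta\nabla L^N(\vW).
\end{equation}
We write $T_n=\eta_0+\dots+\eta_{n-1}$ for the time covered by the first $n$ steps.

\subsection{Step sizes adapted to the initialization}

We will use the following result, in which $\sigma_{\min}(X)^2$ is the smallest eigenvalue of $XX^T$.

\begin{theorem}[{\cite[Theorem 2.4]{NRT}}]\label{thm:NRT}
Let $\delta>0$ and $\alpha\in[0,1)$ be such that $\|W_{j+1}^T(0)W_{j+1}(0)-W_j(0)W_j^T(0)\|\leq\alpha\delta$ for $j=1,\dots,N-1$. Put $L_0=L^N(\vW(0))$ and
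\[
K_\delta=\Big(\frac{\sqrt{2L_0}+\|Y\|}{\sigma_{\min}(X)}\Big)^{2/N}+(N+1)^2\delta,\qquad
B_\delta=2eNK_\delta^{N-1}\|X\|^2+\sqrt e\,NK_\delta^{N/2-1}\|XY^T\| .
\]
If $\sum_k\eta_k=\infty$ and
\begin{equation}\label{eq:NRT}
0<\eta_k\leq\frac{2(1-\alpha)\delta}{4L_0+(1-\alpha)\delta B_\delta}\qquad\text{for all }k,
\end{equation}
then $\vW(k)$ converges to a critical point of $L^N$.
\end{theorem}

Under \eqref{eq:NRT} the loss decreases at every step. No positive step size has this property for all initializations, so a schedule that works everywhere must be able to recover from an initial phase of instability.

\subsection{Step sizes chosen in advance}

\begin{definition}
A \textbf{schedule} is a sequence $(\eta_k)_{k\in\NN_0}$ in $(0,1]$. Its \textbf{decay sum} for depth $N$ is
\[
\beta_N=\sum_{k=0}^\infty\frac{\log(1/\eta_k)}{(2N-1)^{k+1}}\in[0,\infty].
\]
\end{definition}

The upper bound $1$ is a normalization, since multiplying $X$ and $Y$ by $s$ has the same effect as multiplying all step sizes by $s^2$. Our first main result is the following.

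\begin{theorem}\label{thm:main}
For a nonincreasing schedule the following statements are equivalent.
\begin{itemize}
\item[(1)] Gradient descent converges to a critical point of $L^N$ for every initialization.
\item[(2)] Gradient descent converges to a critical point of $L^N$ for almost all initializations.
\item[(3)] $\sum_k\eta_k=\infty$ and $\beta_N=\infty$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:examples}
\begin{itemize}
\item[(a)] The two conditions in (3) are compatible. Let $n_0=0$ and
\begin{equation}\label{eq:explicit}
n_{i+1}=\big\lceil\exp(\exp(n_i^2))\big\rceil,\qquad \eta_k=\frac1{n_{i+1}}\quad\text{for }n_i\leq k<n_{i+1}.
\end{equation}
Each block contributes at least $1/2$ to $\sum_k\eta_k$, and the term $k=n_i$ of $\beta_N$ is at least $p^{-n_i-1}\exp(n_i^2)$. Hence this single schedule gives convergence for all depths, widths, data and initializations.
\item[(b)] The criterion distinguishes any two depths. Fix $N_0\geq2$ and use $n_{i+1}=\lceil\exp((2N_0)^{n_i})\rceil$ in \eqref{eq:explicit}. Then $\beta_N$ is comparable to $\sum_i(2N_0/p)^{n_i}$, so that (1) holds precisely for $N\leq N_0$.
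\item[(c)] The theorem holds for every $X\neq0$. Write $X=O\widetilde X$, where the columns of $O$ are an orthonormal basis of the range of $X$. By \eqref{eq:gradient}, the matrix $W_1(k)(I-OO^T)$ is constant, and $(W_1(k)O,W_2(k),\dots,W_N(k))$ is gradient descent for the data $(\widetilde X,Y)$, where $\widetilde X\widetilde X^T$ is invertible.
\end{itemize}
\end{remark}

Theorem~\ref{thm:main} rests on a quantitative statement, which identifies $e^{\beta_N}$ as the size of the initializations that a schedule can handle.

\begin{theorem}\label{thm:radius}
There are constants $c,C>0$, depending only on $N$, $X$ and $Y$, such that the following holds for every nonincreasing schedule.
\begin{itemize}
\item[(a)] If $\sum_k\eta_k=\infty$ and $1+\|\vW(0)\|<c\,e^{\beta_N}$, then $\vW(k)$ converges to a critical point of $L^N$.
\item[(b)] If $W(0)\neq0$ and
\[
\|\vW(0)\|\geq C\bigg(\frac{\|\vW(0)\|^N}{\|W(0)\|}\bigg)^{2N}e^{\beta_N},
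\]
then $\|W(k)\|\geq\exp(p^k)$ for all $k$.
\end{itemize}
\end{theorem}

The quotient in (b) is invariant under scaling. Thus, on every ray from the origin on which the product is nonzero, the transition from convergence to divergence takes place at distance of order $e^{\beta_N}$ once $\beta_N$ is large. For a constant step size $\eta$ we have $e^{\beta_N}=\eta^{-1/(2N-2)}$. A general nonincreasing schedule therefore behaves like the constant step size $\prod_k\eta_k^{(p-1)/p^{k+1}}$, a weighted geometric mean, whereas \eqref{eq:NRT} is a condition on the largest step.

The next theorem removes the bounded set from \cite[Theorem 2.6]{NRT}. As in that result, the rank of the limit is not determined for $N\geq3$.

\begin{theorem}\label{thm:almost}
Consider a nonincreasing schedule with $\sum_k\eta_k=\infty$ and $\beta_N=\infty$. For almost all initializations in the whole parameter space, the limit $\vW^*$ of gradient descent has the following properties.
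\begin{itemize}
\item[(a)] The product $W^*$ minimizes $L^1$ among all matrices of the same rank as $W^*$.
\item[(b)] If $N=2$, then $\vW^*$ is a global minimizer of $L^N$.
\end{itemize}
\end{theorem}

\subsection{The price of choosing in advance}

The quantity $T_n$ limits the progress that gradient descent can make in $n$ steps. It is of order $n$ for constant step sizes and of order $\log n$ for $\eta_k=1/(k+1)$. For the schedules of Theorem~\ref{thm:main} the threshold is $\log\log n$.

\begin{theorem}\label{thm:loglog}
\begin{itemize}
\item[(a)] If a nonincreasing schedule satisfies the conditions of Theorem~\ref{thm:main}, then
\[
\liminf_{n\to\infty}\frac{T_n}{\log\log n}=0 .
\]
Moreover, for almost all initializations and every $s>0$,
\[
\limsup_{n\to\infty}\,(\log n)^s\big(L^N(\vW(n))-\inf L^N\big)=\infty .
\]
\item[(b)] For every nonnegative sequence $g(n)=o(\log\log n)$ there is a nonincreasing schedule that satisfies the conditions of Theorem~\ref{thm:main} for all $N\geq2$ and has $T_n\geq g(n)$ for all large $n$.
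\end{itemize}
\end{theorem}

One may hope to do much better by raising the step size again after each drop. Our last result, which applies to arbitrary schedules, limits what can be gained in this way. Let
\[
\nu(n)=\#\{k<n:\ \eta_k\geq e^{-k}\}
\]
be the number of steps among the first $n$ that are not exponentially small.

\begin{theorem}\label{thm:arbitrary}
Consider any schedule, monotone or not.
\begin{itemize}
\item[(a)] If $\nu(n)\geq4\log_2n$ for all large $n$, then $\|W(k)\|\to\infty$ for a set of initializations of positive measure.
\item[(b)] If $\eta_k\to0$ and the iterates are bounded for almost all initializations, then $\liminf_nT_n/\log n=0$. Moreover, for almost all initializations and every $s>0$,
\[
\limsup_{n\to\infty}\,n^s\big(L^N(\vW(n))-\inf L^N\big)=\infty .
\]
\end{itemize}
\end{theorem}

Part (a) covers both classes of step sizes in \cite[Theorem 2.6]{NRT}, namely constant ones and those bounded below by a multiple of $1/k$. For these, a restriction on the initializations is thus unavoidable. We do not know whether some schedule that is not monotone converges from all initializations and passes the threshold $\log\log n$.

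\section{Convergence to critical points and divergence}\label{sec:critical}

In this section we prove Theorems~\ref{thm:main} and \ref{thm:radius}.

\subsection{Auxiliary results}

Since our step sizes are not small, the maps $F_\eta$ need not be invertible. The following property will be enough.

\begin{lemma}\label{lem:null}
For every $\eta>0$, the preimage of a null set under $F_\eta$ is a null set.
\end{lemma}

\begin{proof}
It suffices to find one point at which $1/\eta$ is not an eigenvalue of $\nabla^2L^N$. Indeed, the polynomial $\det DF_\eta$ then vanishes only on a null set, and the complement of this set is covered by countably many open sets on which $F_\eta$ is a diffeomorphism.

For $N\geq3$ the Hessian vanishes at the origin. Let $N=2$, put $\Sigma=XX^T$ and $R=YX^T$, and fix $s>0$ with $s\,\sigma_{\min}(X)^2>1/\eta$. The quadratic form of the Hessian is
\[
(V_1,V_2)\mapsto\|(V_2W_1+W_2V_1)\Sigma^{1/2}\|_F^2+2\langle W\Sigma-R,V_2V_1\rangle_F .
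\]
If $d_1\leq d_0$, choose $W_2=0$ and $W_1$ with $W_1W_1^T=sI$. The eigenvalue equations for $1/\eta$ give $V_1=-\eta V_2^TR$ and
\[
V_2W_1\Sigma W_1^T+\eta RR^TV_2=V_2/\eta .
\]
Taking the inner product with $V_2$ yields $s\,\sigma_{\min}(X)^2\|V_2\|_F^2\leq\|V_2\|_F^2/\eta$. Hence $V_2=0$ and $V_1=0$.

If $d_1>d_0$, choose $W_1$ with $W_1^TW_1=sI$ and $W_2=s^{-1}R\Sigma^{-1}W_1^T$, so that $W\Sigma=R$. The Hessian is then $J^*J$, where $J(V_1,V_2)=(V_2W_1+W_2V_1)\Sigma^{1/2}$. Since $\|J^*M\|_F^2\geq\|M\Sigma^{1/2}W_1^T\|_F^2\geq s\,\sigma_{\min}(X)^2\|M\|_F^2$ for all $M$, its nonzero eigenvalues exceed $1/\eta$.
\end{proof}

\begin{lemma}\label{lem:slow}
Suppose that $\eta_k\to0$. For almost all initializations the following holds. If the iterates are bounded, then there are $c',\Lambda>0$ such that, for all $n$,
\[
\|\nabla L^N(\vW(n))\|_F\geq c'e^{-\Lambda T_n}\qquad\text{and}\qquad L^N(\vW(n))-\inf L^N\geq c'e^{-\Lambda T_n}.
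\]
\end{lemma}

\begin{proof}
The critical points of the nonconstant polynomial $L^N$ form a null set. By Lemma~\ref{lem:null}, for almost all initializations we have $g_k:=\|\nabla L^N(\vW(k))\|_F>0$ for all $k$. If the iterates are bounded, let $M\geq\sup_kg_k$ be a Lipschitz constant of $\nabla L^N$ on a Euclidean ball that contains all points within distance $1$ of the iterates. For large $k$,
\[
g_{k+1}\geq(1-M\eta_k)g_k\geq e^{-2M\eta_k}g_k .
\]
Hence $g_n$ is at least a positive multiple of $e^{-2MT_n}$. A gradient step of size $1/M$ from $\vW(n)$ stays in the ball and lowers the loss by at least $g_n^2/(2M)$. Both claims follow with $\Lambda=4M$.
\end{proof}

\subsection{Capturing the iterates}

We put $r_k=1+\|\vW(k)\|$.

\begin{lemma}\label{lem:capture}
There is $c_0\in(0,1]$, depending only on $N,X,Y$, with the following property. If the schedule is nonincreasing, $\sum_k\eta_k=\infty$, and $\eta_nr_n^{p-1}\leq c_0$ for some $n$, then $\vW(k)$ converges to a critical point.
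\end{lemma}

\begin{proof}
We apply Theorem~\ref{thm:NRT} with $\vW(n)$ as initialization. A difference of two positive semidefinite matrices of norm at most $r_n^2$ has norm at most $r_n^2$, so we may take $\alpha=1/2$ and $\delta=2r_n^2$. With constants depending only on $N,X,Y$ we have $L_0=O(r_n^{2N})$, $K_\delta=O(r_n^2)$ and $B_\delta=O(r_n^{2N-2})$. The right-hand side of \eqref{eq:NRT} is therefore at least $c_0r_n^{2-2N}=c_0r_n^{1-p}$ for a suitable $c_0$. By monotonicity, \eqref{eq:NRT} holds for all $k\geq n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}(a)]
By \eqref{eq:gradient} we have $\|\nabla L^N(\vW(k))\|\leq C_0r_k^p$ with $C_0=\|X\|^2+\|YX^T\|$. Suppose that the iterates do not converge to a critical point. Then Lemma~\ref{lem:capture} gives $r_k<c_0^{-1}\eta_kr_k^p$ for all $k$, and hence
\[
r_{k+1}\leq r_k+C_0\eta_kr_k^p\leq C_1\eta_kr_k^p,\qquad C_1=c_0^{-1}+C_0 .
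\]
We take logarithms, divide by $p^{k+1}$ and sum over $k<n$. Since $r_n\geq1$, this gives
\[
0\leq\frac{\log r_n}{p^n}\leq\log r_0+\frac{\log C_1}{p-1}-\sum_{k<n}\frac{\log(1/\eta_k)}{p^{k+1}} .
\]
Letting $n\to\infty$ we find $r_0\geq c\,e^{\beta_N}$ with $c=C_1^{-1/(p-1)}$, contrary to the assumption.
\end{proof}

\subsection{A single step far from the origin}

Let $\lambda=\|X\|^2$ and $S=XX^T/\lambda$. Then $\|S\|=1$, and we denote the smallest eigenvalue of $S$ by $\mu\in(0,1]$. To a tuple $\vW$ with $W\neq0$ and a step size $\eta$ we associate
\[
Z=WS^{1/2},\qquad w=\|Z\|^{1/N},\qquad\kappa=\frac{\|\vW\|}{w}\geq1,\qquad u=\lambda\eta w^{p-1},\qquad\bar u=\max\{1,u\}.
\]
Thus $w$ measures the size of the product, and $\kappa$ is large when the layers are much larger than the product requires. We call the step \emph{long} if $u\geq1$ and \emph{short} otherwise. We will compare its effect on $Z$ with the map
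\[
\Psi(Z)=\begin{cases}(-\lambda\eta)^N\Phi(Z)&\text{for a long step},\\ Z&\text{for a short step},\end{cases}
\qquad\text{where }\Phi(Z)=(ZZ^T)^{N-1}ZS .
\]
Put $q=\|Z\|^p/\|\Phi(Z)\|$ for a long step and $q=1$ for a short step. Since $\|(ZZ^T)^{N-1}Z\|=\|Z\|^p$, we have in both cases
\begin{equation}\label{eq:Psi}
1\leq q\leq1/\mu\qquad\text{and}\qquad\|\Psi(Z)\|=(\bar uw)^N/q .
\end{equation}
A superscript $+$ marks the quantities associated with $F_\eta(\vW)$. Once the type of the step is fixed, the error $\mathcal E(\vW)=Z^+-\Psi(Z)$ is a polynomial in $\vW$.

\begin{proposition}\label{prop:step}
For every sufficiently large constant $A$, depending only on $N,X,Y$, the following holds. Suppose that $w\geq1$, and put
\[
\tau=\max\big\{\min\{u,1/u\},\,1/w\big\},\qquad\varepsilon=A\kappa^{Np}\tau .
\]
Then, for all $\vV$,
\begin{equation}\label{eq:error}
\|\mathcal E(\vW)\|\leq\varepsilon\|\Psi(Z)\|,\qquad\|D\mathcal E(\vW)\vV\|\leq\varepsilon\|\Psi(Z)\|\,\frac{\|\vV\|}{w}.
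\end{equation}
If $\varepsilon\leq1/2$, then moreover
\begin{equation}\label{eq:step}
w^+\geq\frac{\bar uw}{A},\qquad
\kappa^+\leq\begin{cases}A\kappa^{N-1}&\text{(long step)},\\ A\kappa&\text{(short step)},\end{cases}\qquad
\frac{\|DF_\eta(\vW)\vV\|}{w^+}\leq A\kappa^p\,\frac{\|\vV\|}{w}.
\end{equation}
\end{proposition}

\begin{proof}
In this proof $C'$ denotes constants that depend only on $N,X,Y$. By \eqref{eq:gradient} we have $\nabla_{W_j}L^N=\lambda(H_j-G_j)$, where
\[
H_j(\vW)=W_{j+1}^T\cdots W_N^T\,WS\,W_1^T\cdots W_{j-1}^T,
\]
and $G_j$ is the same expression with $YX^T/\lambda$ in place of $WS$. In the product $H_{j+1}H_j$, the factors between the two copies of $WS$ multiply to $W_1^T\cdots W_N^T=W^T$. Therefore
\begin{equation}\label{eq:identity}
H_N(\vW)\cdots H_1(\vW)\,S^{1/2}=WS(W^TWS)^{N-1}S^{1/2}=\Phi(Z).
\end{equation}

We now regard $w$ and $u$ as fixed numbers, also when differentiating, and write $\vW=w\vU$. The maps $H_j$ and $G_j$ are homogeneous of degrees $p$ and $N-1$, so
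\begin{equation}\label{eq:rescaled}
\frac{W_j^+}{\bar uw}=\frac1{\bar u}\,U_j-\frac u{\bar u}\,H_j(\vU)+\frac{u}{\bar uw^N}\,G_j(\vU).
\end{equation}
For a short step the first coefficient has modulus $1$, and for a long step the second one has. In either case the other two coefficients have modulus at most $\tau\leq1$. Multiply the $N$ expressions \eqref{eq:rescaled}, multiply by $S^{1/2}$ from the right, and expand. By \eqref{eq:identity}, the product of the leading terms is $\Psi(Z)/(\bar uw)^N$. Each of the other $3^N-1$ terms has a coefficient of modulus at most $\tau$. It is a product of at most $Np$ factors $U_i$ or $U_i^T$ and of at most $N+1$ matrices that depend only on the data. Since $\|\vU\|=\kappa\geq1$, the product rule gives
\[
\|\mathcal E(\vW)\|\leq C'\tau\kappa^{Np}(\bar uw)^N,\qquad
\|D\mathcal E(\vW)\vV\|\leq C'\tau\kappa^{Np}(\bar uw)^N\,\frac{\|\vV\|}{w}.
\]
Together with \eqref{eq:Psi} this proves \eqref{eq:error}.

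If $\varepsilon\leq1/2$, then $(w^+)^N\geq\frac12\|\Psi(Z)\|\geq\frac\mu2(\bar uw)^N$, so that $w^+\geq\frac\mu2\bar uw$. Next, $\|US\|\leq\|US^{1/2}\|=1$ implies $\|H_j(\vU)\|\leq\kappa^{N-1}$, and also $\|G_j(\vU)\|\leq C'\kappa^{N-1}$. Hence the norm of \eqref{eq:rescaled} is at most $C'\kappa^{N-1}$ for a long step. For a short step it is at most $\kappa+C'\tau\kappa^{N-1}\leq\kappa+\varepsilon\leq2\kappa$. Finally, differentiating \eqref{eq:rescaled} gives $\|DF_\eta(\vW)\vV\|\leq C'\kappa^p\bar u\|\vV\|$. These bounds imply \eqref{eq:step}.
\end{proof}

The exponent $N-1$ in \eqref{eq:step} is less than $p/2$. This will ensure that $\kappa$ grows much more slowly than $w$.

We fix $A$ so large that also $a:=\log(2A)\geq\max\{1,|\log\lambda|\}$. Along a trajectory we attach the index $k$ to the quantities associated with $\vW(k)$ and $\eta_k$, and we set
\[
x_k=\log w_k,\qquad y_k=\log\kappa_k\geq0,\qquad h_k=-\log(\lambda\eta_k).
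\]
In this notation, whenever $x_k\geq0$,
\begin{equation}\label{eq:logs}
\log u_k=(p-1)x_k-h_k,\qquad\log(2\varepsilon_k)=a+Np\,y_k-\min\{|\log u_k|,\,x_k\}.
\end{equation}

\subsection{Divergence and the proof of the characterization}

\begin{proof}[Proof of Theorem~\ref{thm:radius}(b)]
The assumption implies $\beta_N<\infty$. Let $b_k=\sum_{j\geq0}p^{-j-1}h_{k+j}$. Then $pb_k=h_k+b_{k+1}$ and $|b_0-\beta_N|\leq a$. Since $(h_k)$ is nondecreasing, so is $(b_k)$, and in particular $b_k\geq-a$. For $z_k=x_k-b_k$ we obtain
\begin{equation}\label{eq:z}
\log u_k=(p-1)z_k+b_{k+1}-b_k\geq(p-1)z_k,\qquad x_k\geq z_k-a .
\end{equation}
We take $C=\mu^{-N}e^{(Np+2)a}$. Because $\kappa_0^N\leq\mu^{-1/2}\|\vW(0)\|^N/\|W(0)\|$ and $Np+1\leq2N^2$, the assumption gives
\[
x_0+y_0=\log\|\vW(0)\|\geq\beta_N+(Np+2)a+(Np+1)y_0 ,
\]
and hence $z_0-a\geq Np(y_0+a)$. We claim that, for all $k$, we have $W(k)\neq0$ and
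\begin{equation}\label{eq:induction}
z_k-a\geq p^k(z_0-a),\qquad y_k+a\leq N^k(y_0+a).
\end{equation}
Assume this for some $k$. As $p\geq N$, it follows that $z_k-a\geq Np(y_k+a)$. By \eqref{eq:z} and \eqref{eq:logs}, we have $w_k\geq1$, step $k$ is long, and $\varepsilon_k\leq1/2$. Proposition~\ref{prop:step} yields $W(k+1)\neq0$, $x_{k+1}\geq px_k-h_k-a$ and $y_{k+1}\leq(N-1)y_k+a$. Therefore
\[
z_{k+1}-a\geq pz_k-2a\geq p(z_k-a),\qquad y_{k+1}+a\leq N(y_k+a),
\]
which proves \eqref{eq:induction}. We conclude that $x_k\geq z_k-a\geq p^k$, and so $\|W(k)\|\geq\|Z_k\|\geq\exp(p^k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement (3) implies (1) by Theorem~\ref{thm:radius}(a), and (1) implies (2). Assume (2). If $\beta_N$ were finite, then Theorem~\ref{thm:radius}(b) would give a nonempty open set of initializations with unbounded iterates. If $\sum_k\eta_k$ were finite, then by Lemma~\ref{lem:slow} almost every trajectory would either be unbounded or have gradients bounded away from zero. Both conclusions contradict (2), so (3) holds.
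\end{proof}

\section{The limit for almost all initializations}\label{sec:almost}

A critical point is a \emph{strict saddle point} if the Hessian has a negative eigenvalue there. We use the following consequence of \cite[Propositions 6.8, 6.9 and 6.11]{BRTW}, see also \cite[Section 4]{NRT}. If $\vW^*$ is a critical point of $L^N$ but not a strict saddle point, then $W^*$ minimizes $L^1$ among the matrices of its rank, and for $N=2$ the point $\vW^*$ is a global minimizer of $L^N$.

The result on saddle avoidance from \cite{PPW} that is used in \cite{NRT} requires $\eta_k$ to be at least a multiple of $1/k$, which fails for our schedules. We use the following version instead. Its proof is the standard cone argument, compare \cite{MB}.

\begin{lemma}\label{lem:saddle}
If $\eta_k\to0$ and $\sum_k\eta_k=\infty$, then the initializations for which \eqref{eq:GD} converges to a strict saddle point form a null set.
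\end{lemma}

\begin{proof}
Let $H$ be the Hessian at a strict saddle point, let $P$ be the orthogonal projection onto the span of its eigenvectors with negative eigenvalues, and let $-\rho$ be the largest of these eigenvalues. Choose an open ball $\mathcal B$ around the saddle point on which $\nabla^2L^N-H$ has Euclidean operator norm at most $\rho/8$. Let $n$ be so large that $\eta_kH$ has operator norm at most $1$ for all $k\geq n$. Let $\Gamma_n$ be the set of points whose trajectory, started at time $n$, never leaves $\mathcal B$.

The difference $v_k$ of two such trajectories satisfies $v_{k+1}=(I-\eta_kH)v_k+e_k$ with $\|e_k\|_F\leq\eta_k\rho\|v_k\|_F/8$. Put $g_k=\|Pv_k\|_F-\|(I-P)v_k\|_F$. If $g_k>0$, then $\|v_k\|_F\leq2\|Pv_k\|_F$, and so
\[
g_{k+1}\geq g_k+\eta_k\rho\|Pv_k\|_F-2\|e_k\|_F\geq(1+\eta_k\rho/2)\,g_k .
\]
Since $(v_k)$ is bounded and $\sum_k\eta_k=\infty$, we must have $g_n\leq0$. Thus $\Gamma_n$ is the graph of a Lipschitz map over a subset of the proper subspace $\ker P$, and hence a null set.

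Countably many of the balls $\mathcal B$ cover the set of strict saddle points. A trajectory that converges to such a point satisfies $\vW(n)\in\Gamma_n$ for one of these balls and some large $n$. By Lemma~\ref{lem:null}, each of these countably many conditions defines a null set of initializations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:almost}]
By Theorem~\ref{thm:main} every trajectory converges to a critical point. A nonincreasing schedule with $\beta_N=\infty$ tends to zero. By Lemma~\ref{lem:saddle}, for almost all initializations the limit is not a strict saddle point. The result from \cite{BRTW} recalled above now gives (a) and (b).
\end{proof}

\section{Speed of convergence}\label{sec:speed}

\subsection{Nonincreasing schedules}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}]
(a) Since $\beta_N=\infty$ and $p\geq3$, there are infinitely many $k$ with $\eta_k\leq\exp(-2^k)$. In particular $\eta_k\to0$ and $T_k=o(k)$. For such a $k$ let $n=\lceil\exp(2^k)\rceil$. By monotonicity, $T_n\leq T_k+n\eta_k\leq T_k+2$, while $\log\log n\geq k\log2$. This proves the first claim. The second one follows from it and from Lemma~\ref{lem:slow}.

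(b) After increasing $g$ we may assume that $g(n)\to\infty$. Let $n_0=0$ and $s_0=1$. For $i\geq1$ choose $n_i>\max\{n_{i-1},2\}$ so large that
\[
g(n)\leq\frac{s_{i-1}}{2i}\log\log n\qquad\text{for all }n\geq n_i ,
\]
and put $s_i=\exp(-\exp(i\,n_i))$. We define $\eta_k=s_i$ for $n_i\leq k<n_{i+1}$. This schedule is nonincreasing. The term $k=n_i$ of $\beta_N$ equals $p^{-n_i-1}\exp(i\,n_i)$, so $\beta_N=\infty$ for every $N$.

Now let $n_i\leq n<n_{i+1}$ with $i\geq1$. If $n\leq s_i^{-2}$, then $\log\log n\leq\log2+i\,n_i\leq2i\,n_i$, and hence $g(n)\leq s_{i-1}n_i\leq T_{n_i}\leq T_n$. If $n>s_i^{-2}$, then $T_n\geq ns_i\geq\sqrt n\geq g(n)$. Thus $T_n\geq g(n)$ for all $n\geq n_1$, which also shows that $\sum_k\eta_k=\infty$.
\end{proof}

\subsection{Preservation of radial expansion}

By Proposition~\ref{prop:step}, a step with $u_k$ far from $1$ essentially either applies a multiple of $\Phi$ to $Z_k$ or leaves $Z_k$ unchanged. To prove Theorem~\ref{thm:arbitrary} we will vary the scale of the initialization and discard those scales for which some $u_k$ is too close to $1$. The discarded set is small because every long step makes $x_k$ about $p$ times more sensitive to the scale. The next lemma shows that the errors do not destroy this sensitivity.

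Fix a unit vector $v$ with $Sv=v$. For $Z\neq0$ let
\[
\phi(Z)=\frac{\|Zv\|_2}{\|Z\|}\leq1,\qquad\psi(Z)=\frac{\sigma_2(Z)}{\|Z\|},
\]
and put $\theta=\mu/(30N)$ and $\theta_k=2^{-k}\theta$. A dot denotes the derivative with respect to a real parameter $t$.

\begin{lemma}\label{lem:radial}
Let $Z_0,\dots,Z_n$ be nonzero matrices that depend differentiably on $t$ and satisfy $Z_{k+1}=\Psi_k(Z_k)+E_k$. Here $\Psi_k$ is either a fixed nonzero multiple of $\Phi$, in which case we call $k$ long, or the identity. Let $\ell_k$ be the number of long indices less than $k$, and let $q_k=\|Z_k\|^p/\|\Phi(Z_k)\|$ for long $k$ and $q_k=1$ otherwise. Assume that, at some value of $t$,
\[
\dot Z_0=NZ_0,\qquad\phi(Z_0)\geq1-\theta,\qquad\psi(Z_0)\leq\theta,\qquad\max\{\|E_k\|,\|\dot E_k\|\}\leq\theta_k\|\Psi_k(Z_k)\|\quad(k<n).
\]
Then, at this value of $t$,
\[
q_0\cdots q_{n-1}\leq\frac43\qquad\text{and}\qquad\|\dot Z_n-Np^{\ell_n}Z_n\|\leq p^{\ell_n}\|Z_n\| .
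\]
\end{lemma}

\begin{proof}
Write $\phi_k=\phi(Z_k)$ and $\psi_k=\psi(Z_k)$, and let $\chi_k=1$ for long $k$ and $\chi_k=0$ otherwise. After division by their norms, $Z_{k+1}$ and $\Psi_k(Z_k)$ differ by at most $2\theta_k$. Hence their values of $\phi$ and of $\psi$ differ by at most $2\theta_k$. Note that $\sum_k2\theta_k\leq4\theta$.

We have $\psi(\Phi(Z))\leq\psi(Z)^p/\mu$, and this is at most $\psi(Z)/2$ if $\psi(Z)\leq5\theta$. By induction, $\psi_k\leq\theta+\sum_{j<k}2\theta_j\leq5\theta$ and $\psi_{k+1}\leq\psi_k-\chi_k\psi_k/2+2\theta_k$. Summation gives
\[
\sum_{k<n}\chi_k\psi_k\leq10\,\theta .
\]
The singular value decomposition shows that $\big\|(ZZ^T)^{N-1}Z-\|Z\|^{p-1}Z\big\|\leq\psi(Z)\|Z\|^p$. Since $Sv=v$, it follows that $\|\Phi(Z)v\|_2\geq(\phi(Z)-\psi(Z))\|Z\|^p$. Using $q_k\geq1$ we obtain
\[
\phi_{k+1}\geq q_k(\phi_k-\chi_k\psi_k-2\theta_k).
\]
With $Q_k=q_0\cdots q_{k-1}\geq1$ this implies $\phi_{k+1}/Q_{k+1}\geq\phi_k/Q_k-\chi_k\psi_k-2\theta_k$. Consequently
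\[
\frac1{Q_n}\geq\frac{\phi_n}{Q_n}\geq1-15\,\theta\geq\frac34 ,
\]
which is the first claim.

For the second claim let $V_k=p^{-\ell_k}\dot Z_k-NZ_k$ and $\xi_k=\|V_k\|/\|Z_k\|$, so that $\xi_0=0$. The map $\Psi_k$ is homogeneous of degree $p^{\chi_k}$, and Euler's identity gives
\[
V_{k+1}=p^{-\chi_k}D\Psi_k(Z_k)V_k+p^{-\ell_{k+1}}\dot E_k-NE_k .
\]
Since $\|D\Phi(Z)V\|\leq p\|Z\|^{p-1}\|V\|$, the first term has norm at most $q_k\xi_k\|\Psi_k(Z_k)\|$. Therefore
\[
\xi_{k+1}\leq\frac{q_k}{1-\theta_k}\big(\xi_k+(N+1)\theta_k\big).
\]
The factors $q_k/(1-\theta_k)$ are at least $1$, and their product is at most $\frac43(1-2\theta)^{-1}\leq2$. Hence $\xi_n\leq4(N+1)\theta\leq1$.
\end{proof}

\subsection{Arbitrary schedules}

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}]
(a) By assumption there is $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
2^{\nu(k)}\geq\gamma(k+1)^4\qquad\text{for all }k\in\NN_0 .
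\end{equation}
The conditions $W\neq0$, $\kappa<2$, $\phi(Z)>1-\theta$ and $\psi(Z)<\theta$ define an open cone $\mathcal C$ of tuples. It is not empty, as it contains the tuple with $W_1=e_1v^T$ and $W_j=e_1e_1^T$ for $j\geq2$. Fix $\vU\in\mathcal C$ with $w=1$, and run gradient descent from $\vW(0)=e^t\vU$. Then $x_0=t$ and $\dot Z_0=NZ_0$.

Let $\ell_k=\ell_k(t)$ be the number of long steps among the first $k$, and put
\[
t_0=1+\frac a\gamma,\qquad K=(Np+p+2)a+\log\frac1\theta,\qquad\Omega_k=(k+1)^2(N-1)^{\ell_k}.
\]
We define $J_0=(t_0,\infty)$ and
\[
J_{k+1}=\big\{t\in J_k:\ \min\{|\log u_k|,\,x_k\}>K\Omega_k\big\}.
\]
Step~1 below shows inductively that $W(k)\neq0$ on $J_k$, so this definition makes sense. Each $J_k$ is open, and the types of the first $k$ steps are constant on each of its components.

\textbf{Step 1: The errors are small.} Let $\zeta_k=\max\{1,\|\frac{d}{dt}\vW(k)\|/w_k\}$. We claim that on $J_k$ we have $W(k)\neq0$ and
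\begin{equation}\label{eq:yzeta}
y_k\leq a(k+1)(N-1)^{\ell_k},\qquad\log\zeta_k\leq(p+1)a\,\Omega_k .
\end{equation}
This holds for $k=0$, because $\zeta_0=\kappa_0<2$. Assume it for $k$, and let $t\in J_{k+1}$. Then $w_k\geq1$, and \eqref{eq:logs} gives
\[
\log(\varepsilon_k\zeta_k)\leq\big((Np+p+2)a-K\big)\Omega_k=\Omega_k\log\theta .
\]
Hence
\begin{equation}\label{eq:small}
\varepsilon_k\leq\varepsilon_k\zeta_k\leq\theta^{k+1}\leq\theta_k\qquad\text{on }J_{k+1}.
\end{equation}
In particular \eqref{eq:step} applies, and $W(k+1)\neq0$. We get $y_{k+1}\leq(N-1)y_k+a$ after a long step, $y_{k+1}\leq y_k+a$ after a short step, and $\log\zeta_{k+1}\leq\log\zeta_k+a+py_k$ in both cases. This proves \eqref{eq:yzeta} for $k+1$.

By \eqref{eq:error} and \eqref{eq:small}, Lemma~\ref{lem:radial} applies at every $t\in J_n$ with $E_k=\mathcal E(\vW(k))$. We draw two conclusions. Let $f_k(x)=\max\{x,\,px-h_k\}$, so that $f_k(x_k)=\log(\bar u_kw_k)$, and let $\Delta_k=|x_{k+1}-f_k(x_k)|$. By \eqref{eq:Psi} we have $N\Delta_k\leq\log q_k+2\theta_k$. The first claim of the lemma therefore gives
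\begin{equation}\label{eq:sum}
\sum_{k<n}\Delta_k\leq1\qquad\text{on }J_n .
\end{equation}
The function $x_n=\frac1N\log\|Z_n\|$ is locally Lipschitz on $J_n$, and the second claim of the lemma gives
\begin{equation}\label{eq:slope}
\dot x_n\geq\frac{N-1}N\,p^{\ell_n}\geq\frac12\,p^{\ell_n}\qquad\text{almost everywhere on }J_n .
\end{equation}

\textbf{Step 2: Steps with $\eta_k\geq e^{-k}$ are long.} We claim that on $J_k$
\begin{equation}\label{eq:growth}
\ell_k\geq\nu(k)\qquad\text{and}\qquad x_k\geq2^{\nu(k)}\Big(t_0-\sum_{j<k}\Delta_j\Big)\geq a(k+1)^4 .
\end{equation}
The last inequality follows from \eqref{eq:gamma} and \eqref{eq:sum}. The other two hold for $k=0$. Assume them for $k$, and let $t\in J_{k+1}$. If $\eta_k\geq e^{-k}$, then $h_k\leq k+a\leq x_k$, so $\log u_k\geq x_k>0$. Thus step $k$ is long and $x_{k+1}\geq2x_k-\Delta_k$. If $\eta_k<e^{-k}$, then $\nu(k+1)=\nu(k)$ and $x_{k+1}\geq x_k-\Delta_k$. In both cases \eqref{eq:growth} follows for $k+1$.

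\textbf{Step 3: The function $x_n$ is strictly increasing on $J_n$.} Let $t<t'$ belong to $J_n$. If $[t,t']\subset J_n$, then $x_n(t)<x_n(t')$ by \eqref{eq:slope}. Otherwise, let $j<n$ be the largest index with $[t,t']\subset J_j$. On this interval $\Omega_j$ is constant, while $x_j$ and $u_j$ are increasing. Both endpoints lie in $J_{j+1}$, and some interior point does not. At that point $x_j\geq x_j(t)>K\Omega_j$, so it must satisfy $|\log u_j|\leq K\Omega_j$. It follows that $\log u_j(t)<-K\Omega_j$ and $\log u_j(t')>K\Omega_j$, and hence
\[
x_j(t')-x_j(t)>\frac{2K}{p-1}>2 .
\]
The maps $f_k$ satisfy $f_k(x')-f_k(x)\geq x'-x$ for $x'\geq x$. So, as long as it is positive, the difference $x_k(t')-x_k(t)$ decreases in step $k$ by at most $\Delta_k(t)+\Delta_k(t')$. By \eqref{eq:sum} it is still positive for $k=n$.

\textbf{Step 4: Few scales are discarded.} Fix $k$ and $\ell$, and consider the set of $t\in J_k\setminus J_{k+1}$ with $\ell_k(t)=\ell$. Put $\omega=K(k+1)^2(N-1)^\ell$. On this set we have $0\leq x_k\leq\omega$ or $|(p-1)x_k-h_k|\leq\omega$. Thus $x_k$ maps it into two intervals of total length at most $2\omega$. By Step~3 and \eqref{eq:slope}, its measure is at most
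\[
4\omega p^{-\ell}\leq4K(k+1)^2\,2^{-\ell},
\]
where we used $p\geq2(N-1)$. By Step~2 only values $\ell\geq\nu(k)$ occur. With \eqref{eq:gamma} we conclude that $J_k\setminus J_{k+1}$ has measure at most
\[
8K(k+1)^2\,2^{-\nu(k)}\leq\frac{8K}{\gamma(k+1)^2}.
\]
This is summable. Hence all $t>t_0$ outside a set of finite measure belong to every $J_k$, and for these $t$ we have $\|W(k)\|\to\infty$ by \eqref{eq:growth}. The initializations with $\|W(k)\|\to\infty$ form a Borel set, and we have shown that it meets every ray of the open cone $\mathcal C$ in a set of positive length. Integration in polar coordinates proves (a).

(b) By (a) there are infinitely many $n$ with $\nu(n)<4\log_2n$. Given $\epsilon>0$, choose $k_0$ such that $\eta_k\leq\epsilon$ for $k\geq k_0$. For these $n$,
\[
T_n\leq k_0+\epsilon\,\nu(n)+\sum_{k\geq0}e^{-k}\leq k_0+4\epsilon\log_2n+2 .
\]
Therefore $\liminf_nT_n/\log n=0$. The statement about the loss follows from Lemma~\ref{lem:slow}.
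\end{proof}

\begin{thebibliography}{99}

\bibitem{ACGH} S.~Arora, N.~Cohen, N.~Golowich, and W.~Hu. A convergence analysis of gradient descent for deep linear neural networks. In \emph{International Conference on Learning Representations}, 2019.

\bibitem{AD} H.~Asi and J.~C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. \emph{SIAM J. Optim.}, 29, 2019.

\bibitem{BRTW} B.~Bah, H.~Rauhut, U.~Terstiege, and M.~Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. \emph{Inf. Inference}, 11, 2022. Numbering as cited in \cite{NRT}.

\bibitem{BC} M.~Benedicks and L.~Carleson. On iterations of $1-ax^2$ on $(-1,1)$. \emph{Ann. of Math.}, 122, 1985.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.}, 10, 2000.

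\bibitem{Brjuno} A.~D. Brjuno. Analytical form of differential equations. \emph{Trans. Moscow Math. Soc.}, 25, 1971.

\bibitem{BB} R.~Br\"uck and M.~B\"uger. Generalized iteration. \emph{Comput. Methods Funct. Theory}, 3, 2003.

\bibitem{DHL} S.~S. Du, W.~Hu, and J.~D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{HJK} M.~Hutzenthaler, A.~Jentzen, and P.~E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proc. R. Soc. A}, 467, 2011.

\bibitem{Jakobson} M.~V. Jakobson. Absolutely continuous invariant measures for one-parameter families of one-dimensional maps. \emph{Comm. Math. Phys.}, 81, 1981.

\bibitem{Josz} C.~Josz. Global convergence of the gradient method for functions definable in o-minimal structures. \emph{Math. Program.}, 202, 2023.

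\bibitem{Lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176, 2019.

\bibitem{LM} S.~Liang and G.~Mont\'ufar. Gradient descent with large step sizes: chaos and fractal convergence region. Preprint, 2025.

\bibitem{MB} A.-A. Mu\c{s}at and N.~Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. Preprint, 2026.

\bibitem{NS} K.~Nar and S.~S. Sastry. Step size matters in deep learning. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{NRT} G.~M. Nguegnang, H.~Rauhut, and U.~Terstiege. Convergence of gradient descent for learning linear neural networks. arXiv:2108.02040, 2021.

\bibitem{PPW} I.~Panageas, G.~Piliouras, and X.~Wang. First-order methods almost always avoid saddle points: the case of vanishing step-sizes. In \emph{Advances in Neural Information Processing Systems}, 2019.

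\bibitem{PB} V.~Patel and A.~S. Berahas. Gradient descent in the absence of global Lipschitz continuity of the gradients. \emph{SIAM J. Math. Data Sci.}, 6, 2024.

\bibitem{YLFH} J.~Yang, X.~Li, I.~Fatkhullin, and N.~He. Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{ZP} S.~Y. Zhang and G.~Peyr\'e. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

\end{thebibliography}

\end{document}
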